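# The Limits of Preconditioning for Gaussian Process Log-Determinants with Matérn-Type Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative training of a Gaussian process spends matrix-vector products on a preconditioner, on random probes, and on Krylov steps for each probe. We determine how accurate any use of these products can be when the eigenvalues of the kernel matrix are at most $(D/j)^\alpha$ times the noise variance, as for Matérn kernels. For every $\alpha>1$, estimating the log-determinant to additive error $t$ takes $\Theta(Dt^{-4/(\alpha+2)})$ products if $1\le t\le\sqrt{D/\log D}$, and $\Theta(Dt^{-1/\alpha})$ if $t\le1$. The same rates hold for its derivatives in the output scale and the noise. The lower bound covers all adaptive randomized algorithms. A multilevel version of the preconditioned estimator of Wenger et al. matches it up to a constant. The proof uses two non-Wishart ensembles for which integration by parts limits how many small Ritz values an algorithm can find.

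## 1 Introduction

Fitting the hyperparameters of a Gaussian process (GP) involves the log-determinant of a large kernel matrix and its derivatives. When the matrix cannot be factorized, these are estimated from matrix-vector products (Ubaru et al., 2017; Gardner et al., 2018).

**Preconditioned Estimation.** Wenger et al. (2022) compute the log-determinant of a preconditioner exactly and estimate only the remainder from random probes. They show that a good preconditioner lowers both the number of probes and the number of Krylov steps, at rates that depend on the kernel. We ask how far such rates can be improved when the preconditioner is also paid for in products.

**Challenges for a Lower Bound.** Spectral decay gives an algorithm a strong tool. With $q$ products it can deflate about $q$ eigenvalues, and so change the condition number it faces. A hard matrix may have only $O(q)$ eigenvalues at the top of its spectrum. These few eigenvalues must slow down every probe, although the algorithm can reuse all it has learned about them.

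**Contributions.** For polynomial eigenvalue decay, we prove

(a) *the optimal number of products*, up to constants, for the log-determinant and two of its derivatives (Theorem 1).

Its main part is

(b) *a lower bound showing that the trade-off between rank, steps and probes is unavoidable* (Theorem 2),

which rests on

(c) *a bound on the Ritz values of every adaptive algorithm* (Theorem 3).

We complement it with

(d) *an estimator and a budget allocation that attain the bound* (Theorem 4 and Table 1).

## 2 Background

### 2.1 Gaussian Processes

Let $K\succeq0$ be an $n\times n$ kernel matrix, scaled so that the noise variance is one. For labels $y$, the log-marginal likelihood is
$$\mathcal L=-\tfrac12\big(y^\top(I+K)^{-1}y+\log\det(I+K)+n\log2\pi\big).$$
The derivative of the log-determinant in the logarithm of the output variance is $\operatorname{tr}K(I+K)^{-1}$. Its derivative in the logarithm of the noise variance is $n$ minus this trace. We therefore study
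$$F(K)=\operatorname{tr}f(K),\qquad f(x)=\log(1+x)\quad\text{or}\quad f(x)=\frac{x}{1+x}.$$
Every result below holds for both choices.

**Spectral Decay.** For $\alpha>1$, let $\mathcal K_\alpha(D)$ contain the positive semidefinite matrices, of any order, whose decreasingly ordered eigenvalues satisfy
$$\lambda_j(K)\le(D/j)^\alpha\quad\text{for all }j.$$
At most $D$ eigenvalues exceed the noise. A Matérn$(\nu)$ kernel on a bounded domain in $\mathbb R^d$ corresponds to $\alpha=1+2\nu/d$ and $D$ of order $n^{1/\alpha}$ (see Steinwart et al., 2009). This correspondence is only motivation.

### 2.2 Matrix-Vector Algorithms

An algorithm knows $n$, $D$ and $\alpha$, and observes $Kv_1,\dots,Kv_q$ in exact arithmetic. Each $v_i$ is a measurable function of earlier answers and a random seed. All other computation is free. Let $Q(D,t)$ be the least $q$ for which some algorithm estimates $F(K)$ within $\pm t$, with probability at least $2/3$, for every $K\in\mathcal K_\alpha(D)$.

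The positive constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\alpha$ and may change between occurrences.

## 3 Log-Determinant Estimation

**Theorem 1 (Optimal Number of Products).** *For every $\alpha>1$ and all sufficiently large $D$,*
$$\boxed{\;Q(D,t)\asymp\begin{cases}D\,t^{-1/\alpha},&0<t\le1,\\[2pt] D\,t^{-4/(\alpha+2)},&1\le t\le\sqrt{D/\log D}.\end{cases}\;}$$

*Proof.* See Section S6. ∎

One Gaussian probe of $f(K)$ has standard deviation $O(\sqrt D)$. Up to the factor $\sqrt{\log D}$, the theorem thus covers every accuracy that calls for more than one probe. Within this range, the best error for a budget $q$ is of order $(D/q)^{(\alpha+2)/4}$ when $q\le D$, and $(D/q)^\alpha$ when $q\ge D$.

**Comparison of Theorem 1 and Existing Results.** With $\ell$ probes and a preconditioner of quality $g(\ell)$, Wenger et al. obtain the rate $\ell^{-1/2}g(\ell)$, with constants that depend on the matrix. They list $g(\ell)=\ell^{-\alpha}$ for Matérn kernels. Theorem 1 shows that the resulting exponent $\alpha+\frac12$ cannot hold uniformly over $\mathcal K_\alpha(D)$ for a matrix-vector method. The best exponent is $\alpha$, and it is reached only once the budget exceeds $D$.

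The case $t\le1$ follows by familiar arguments from trace estimation. The case $t\ge1$ is the main result. Earlier lower bounds for spectral sums count either probes or the length of one Krylov run (Section 4.4). On $\mathcal K_\alpha(D)$, $O(D/t^2)$ probes suffice, and one preconditioned run costs $D^{\alpha/(\alpha+2)}$ up to logarithms. Neither count gives the answer. For $\alpha=2$ and $t=D^{1/4}$ both are $D^{1/2}$, whereas $Q(D,t)\asymp D^{3/4}$.

### 3.1 Lower Bound

Let $N,q$ be integers and put $u=N/q$ and $\kappa=u^\alpha$. Here $\kappa$ is the size that the decay permits for the $q$-th eigenvalue. For a sufficiently large constant $u_0$, assume
$$u\ge u_0,\qquad q\ge\sqrt\kappa.\tag{1}$$

**Theorem 2 (Lower Bound).** *Under (1), $\;Q\big(CN,\;c\,u^{(\alpha+2)/4}\big)>q$.*

*Proof.* See Section S4. ∎

The exponent has a simple explanation. A probe has variance about $N$. If each probe costs $\sqrt\kappa$ products, the squared error is $N\sqrt\kappa/q=u^{(\alpha+2)/2}$. The next theorem shows that this cost cannot be shared between probes.

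**Theorem 3 (Few Small Ritz Values).** *Under (1), there is a random positive definite $N\times N$ matrix $M$ that lies in $\mathcal K_\alpha(CN)$ with probability at least $0.98$ and has the following property. For any algorithm making $q$ linearly independent queries to $M$, let $V$ and $U$ be orthonormal bases of the spans of its queries and of its answers. Then*
$$\mathbb E\operatorname{tr}(V^\top MV)^{-1}\le\frac{4q}{\sqrt\kappa}\quad\text{if }\alpha>2,\qquad\quad \mathbb E\operatorname{tr}(U^\top M^{-1}U)\le\frac{6q}{\sqrt\kappa}\quad\text{if }\alpha\le2 .$$

*Proof.* See Section S3. ∎

The two traces sum the reciprocals of the Ritz values and of the harmonic Ritz values, respectively. To prove Theorem 2, we show that they control the information gained about a perturbation at the noise level.

### 3.2 Upper Bound

**Theorem 4 (Error Bound for Algorithm 1).** *Let $\ell\ge4$ be even and let $s,k_*\ge1$. Algorithm 1 uses at most $\ell+m(s+k_*)$ products, where $m\asymp1+(D/\ell)^{\alpha/2}$. For $K\in\mathcal K_\alpha(D)$, with probability at least $0.8$,*
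$$|\hat F-F(K)|\lesssim\sqrt{\frac{\min\{D,\ \ell(D/\ell)^{2\alpha}\}}{s}}+De^{-2k_*}.$$

*Proof.* See Section S5. ∎

## 4 Consequences for GP Hyperparameter Optimization

### 4.1 Log-Marginal Likelihood and Its Derivative

**Corollary 1.** *The rates of Theorem 1 also hold for estimating $\mathcal L$, or its derivative in the logarithm of the output or noise variance, uniformly over $K\in\mathcal K_\alpha(D)$ and $\|y\|\le D^\alpha$.*

*Proof.* See Section S6. ∎

### 4.2 Preconditioner Size

**Table 1.** *An optimal allocation, up to constants.*

| Target error | Rank $\ell$ | Probes $s$ | Average steps per probe $m$ |
|---|---|---|---|
| $t\le1$ | $Dt^{-1/\alpha}$ | $Dt^{-1/\alpha}$ | $1$ |
| $1\le t\le\sqrt{D/\log D}$ | $Dt^{-4/(\alpha+2)}$ | $Dt^{-2}$ | $t^{2\alpha/(\alpha+2)}$ |

Both rows obey the rule $\ell\asymp sm$. At high accuracy this is the choice $\ell=s$ analyzed by Wenger et al. As $t$ approaches $\sqrt D$, it moves toward the single probe proposed by Cortinovis and Toni (2026). In the second row the preconditioner serves to shorten the Krylov runs, while the worst-case variance of a probe remains of order $D$.

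### 4.3 Algorithm

The integer $m$ and the polynomials $p_k\approx f$, of degree at most $km$, are specified in Section S5.

> **Algorithm 1: Multilevel Preconditioned Estimator**
>
> 1. Draw a standard Gaussian $n\times\ell$ matrix $\Sigma$ and form $K_\ell=K\Sigma(\Sigma^\top K\Sigma)^\dagger\Sigma^\top K$.
> 2. Set $P=I+K_\ell$. Define implicitly $B=P^{-1/2}(K-K_\ell)P^{-1/2}$.
> 3. Set $J=I$ for the log-determinant and $J=P^{-1/2}$ for its derivative.
> 4. Draw standard Gaussian vectors $\xi_i$. With $s_k=\lceil s2^{-k}\rceil$, return
> $$\hat F=F(K_\ell)+\sum_{k=1}^{k_*}\frac1{s_k}\sum_{i=1}^{s_k}\xi_i^\top J\,(p_k-p_{k-1})(B)\,J\xi_i .$$

### 4.4 Related Work

Algorithm 1 combines known ideas. The decomposition is that of Wenger et al. (2022), the Nyström preconditioner is analyzed by Frangella et al. (2023), and multilevel trace estimation over polynomial degrees is due to Hallman and Troester (2022). Cortinovis and Toni (2026) study how to divide a budget between a Nyström preconditioner and probes. They prove dimension-free upper bounds, assuming exact quadratic forms.

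Lower bounds for trace estimation are given by Wimmer et al. (2014), Meyer et al. (2021) and Jiang et al. (2021). Lower bounds that reflect polynomial degree are given by Braverman et al. (2020), Chewi et al. (2023) and Dereziński et al. (2026). For linear systems, the last paper also shows that the costs of outlying eigenvalues and of conditioning add. Closest in spirit to Theorem 3 is the lower bound of Simchowitz et al. (2018) for finding several eigenvectors of a spiked Wigner matrix.

Several of these works use Gaussian or Wishart matrices, whose unobserved part remains of the same type. In our ensembles its law depends on the answers, so we prove inequalities that hold whatever the answers are. The tool is the loop equation of random matrix theory (Johansson, 1998). For $\alpha>2$ we use a matrix generalized inverse Gaussian law, whose Schur complements were studied by Butler (1998).

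## 5 Conclusion

Under polynomial eigenvalue decay, preconditioned stochastic trace estimation is optimal among matrix-vector algorithms once rank, steps and probes are balanced. Any further gain needs information beyond the decay and the products.

Our hard matrices satisfy the Matérn eigenvalue bound, but we do not claim that they are Matérn Gram matrices. Methods that use the input locations, or read entries cheaply as greedy pivoting does, are outside the model. Lengthscale derivatives and errors above $\sqrt{D/\log D}$ are not settled here.

---

# Supplementary Material

Sections S1 and S2 collect tools. Sections S3, S4 and S5 prove Theorems 3, 2 and 4. Section S6 deduces Theorem 1 and Corollary 1.

Extend $f$ by $f(x)=x$ for $x<0$. Then $f$ is concave, $f'$ is Lipschitz, $0<f'\le1$ and $xf'(x)\le1$. An algorithm can be run on any symmetric matrix by stopping it after $q$ products. By orthogonalizing and padding, we may assume that it makes exactly $q$ orthonormal queries $V=[v_1,\dots,v_q]$. We condition on its seed, so it is deterministic. A scalar added to a matrix denotes a multiple of the identity.

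## S1 Adaptive Measurements

**Lemma S1 (Le Cam's Two-Point Method).** *Let $K_0,K_1$ be random symmetric matrices of the same order, each in $\mathcal K_\alpha(D)$ with probability at least $0.95$. Suppose that*
$$|\mathbb EF(K_0)-\mathbb EF(K_1)|\ge\Delta,\qquad \operatorname{Var}F(K_i)\le(\Delta/20)^2 .$$
*If the answers of every deterministic $q$-query algorithm on $K_0$ and $K_1$ are within total variation distance $0.1$, then $Q(D,\Delta/5)>q$.*

*Proof.* By Chebyshev's inequality, $F(K_i)$ is within $\Delta/4$ of its mean with probability at least $0.96$. Given an estimator of accuracy $\Delta/5$, guess the index whose mean is nearer to the estimate. Each error probability is at most $1/3+0.05+0.04$, so their sum is below $0.85$. The total variation bound forces this sum to be at least $0.9$. ∎

Let $Y$ have density $\pi$ on a Euclidean space. An *adaptive measurement* chooses orthonormal vectors $e_1,\dots,e_k$, each depending on the earlier values $\langle e_j,Y\rangle$. Let $T\in\mathbb R^k$ list these values. The *fiber* $\mathcal F_T$ is the affine space of inputs consistent with $T$. Products with a symmetric matrix are of this form, with fibers on which $KV$ is fixed.

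**Lemma S2 (Fibers).** *The transcript $T$ has density $p(T)=\int_{\mathcal F_T}\pi$. Given $T$, the density of $Y$ on $\mathcal F_T$ is proportional to $\pi$.*

*Proof.* Complete $e_1,\dots,e_k$ to an orthonormal basis depending on $T$. The map from $Y$ to its coordinates preserves Lebesgue measure. To see this, fix the first coordinate, apply induction on the resulting hyperplane, and use Fubini's theorem. ∎

**Lemma S3 (Change of Location).** *Let $\pi=e^{-\Phi}$ be a Schwartz function that vanishes to infinite order wherever it vanishes. Measure $Y+\theta e$ adaptively. Suppose that for each $\theta\in[0,\delta]$ there is $Z=Z(T)$ such that $Z-e$ is parallel to $\mathcal F_T$ and $\mathbb E\,\nabla^2\Phi(Y)[Z,Z]\le\mathcal I$. Then the laws of $T$ at $0$ and $\delta$ are within total variation distance $\delta\sqrt{\mathcal I}/2$.*

*Proof.* We have $p_\theta(T)=\int_{\mathcal F_T-\theta e}\pi$. Derivatives along the fiber integrate to zero. With dots for derivatives in $\theta$ and integrals over the shifted fiber, this gives $\dot p=-\int\partial_Z\pi$ and $\ddot p=\int\partial_Z^2\pi$. By Cauchy–Schwarz,
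$$\frac{\dot p^2}{p}\le\int\frac{(\partial_Z\pi)^2}{\pi}=\ddot p+\int\pi\,\nabla^2\Phi[Z,Z].$$
The integral of $\ddot p$ over $T$ equals the integral of $\partial_e^2\pi$ over the whole space, which is zero. Hence $\int\dot p^2/p\,dT\le\mathcal I$, and so $\int|\dot p|\,dT\le\sqrt{\mathcal I}$. Integrate in $\theta$. ∎

**Lemma S4 (Change of Gaussian Covariance).** *Measure $Y\sim\mathcal N(0,C_0+\theta C_1)$ adaptively, where $C_0\succ0$ and $0\preceq C_1\preceq C_0$. Let $L=L(T)$ have rows $e_j^\top$, and put*
$$H=(LC_0L^\top)^{-1/2}LC_1L^\top(LC_0L^\top)^{-1/2}.$$
*Then $\mathrm{KL}(p_0\|p_\delta)\le\frac{\delta^2}2\,\mathbb E_0\operatorname{tr}H$ for $0\le\delta\le1$.*

*Proof.* By Lemma S2, $p_\theta(T)$ is the density of $\mathcal N(0,L(C_0+\theta C_1)L^\top)$ at $T$. With $\zeta=(LC_0L^\top)^{-1/2}T$,
$$2\,\mathrm{KL}(p_0\|p_\theta)=\mathbb E_0\big[\log\det(I+\theta H)-\theta\,\zeta^\top H(I+\theta H)^{-1}\zeta\big].$$
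Here $0\preceq H\preceq I$ and $\|\zeta\|\le\|C_0^{-1/2}Y\|$, so we may differentiate at $\theta=0$. The left side is nonnegative for both signs of $\theta$ and vanishes at zero. Thus $\mathbb E_0\,\zeta^\top H\zeta=\mathbb E_0\operatorname{tr}H$. Now use $\log\det(I+\delta H)\le\delta\operatorname{tr}H$ and $H(I+\delta H)^{-1}\succeq(1-\delta)H$. ∎

## S2 Technical Results

**Integration by Parts.** For a density proportional to $e^{-\Psi/2}$ and a vector field $Z$,
$$\mathbb E\langle\nabla\Psi,Z\rangle=2\,\mathbb E\operatorname{div}Z.\tag{S1}$$
Our densities decay exponentially, and vanish at least quadratically at the boundary of their support. Our fields are bounded on bounded parts of the support and grow at most linearly. So no boundary terms arise.

On symmetric matrices $X$ with eigenvalues $x_i$, a field $\varphi(X)$ has divergence $\sum_{i\le j}\varphi[x_i,x_j]$, where the brackets denote divided differences. In particular, for $X\succ0$ and $z>0$,
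$$2\operatorname{div}(X+z)^{-1}=-\gamma^2-\gamma_2,\qquad \gamma=\operatorname{tr}(X+z)^{-1},\quad\gamma_2=\operatorname{tr}(X+z)^{-2}.\tag{S2}$$
We also use that inversion of positive definite matrices of order $k$ has Jacobian $(\det X)^{-(k+1)}$.

**Variance Bound (Brascamp and Lieb, 1976).** If a density $e^{-\Phi}$ on an open convex set has $\nabla^2\Phi\succ0$, then
$$\operatorname{Var}\varphi\le\mathbb E\langle(\nabla^2\Phi)^{-1}\nabla\varphi,\nabla\varphi\rangle.\tag{S3}$$

**Gaussian Matrices (Davidson and Szarek, 2001).** For $n\le N$, let $\Gamma\in\mathbb R^{N\times n}$ have independent $\mathcal N(0,1/N)$ entries. Let $G$ be symmetric of order $n$ with density proportional to $e^{-N\|G\|_F^2/4}$. Except with probability $4e^{-N\epsilon^2/4}$, all singular values of $\Gamma$ are within $\sqrt{n/N}+\epsilon$ of one, and $\|G\|\le2\sqrt{n/N}+\epsilon$.

**Lemma S5 (Largest Eigenvalue).** *Let $\Omega\succ0$ of order $N$ have density proportional to $e^{-\operatorname{tr}\psi(\Omega)/2}$. Suppose $\psi(x)\ge\max_{[1,2]}\psi+N(x-C')$ for $x\ge2$. Then $\mathbb E\big[\|\Omega\|^3\,1\{\|\Omega\|>C\}\big]\le e^{-N}$ for some $C\ge1$ depending only on $C'$.*

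*Proof.* Given the other unordered eigenvalues $\omega_j$, one eigenvalue has density proportional to $\chi(x)e^{-\psi(x)/2}$, where $\chi(x)=\prod_j|x-\omega_j|$. For $x\ge2$ we have $\chi(x)\le\prod_j\big(x\max(1,\omega_j)\big)$. By Jensen's inequality,
$$\int_1^2\chi\ge\exp\sum_j\int_1^2\log|x-\omega_j|\,dx\ge\prod_j\big(c\max(1,\omega_j)\big)$$
for an absolute $c\le1$. So the conditional density at $x\ge2$ is at most $(x/c)^Ne^{-N(x-C')/2}$. Multiply by $Nx^3$ and integrate over $x>C$. ∎

## S3 The Hard Matrices: Proof of Theorem 3

Write $\Omega=M^{-1}$ and $A=V^\top MV$. For $z>0$ let
$$h(z)=z\operatorname{tr}(\Omega+z)^{-1}=\sum_j\frac{z\lambda_j(M)}{1+z\lambda_j(M)}.$$
This function is increasing, and $h(z)\le\min(N,z\operatorname{tr}M)$. We often use $q\kappa^{1/\alpha}=N$.

### S3.1 Fast Decay: $\alpha>2$

Put $\phi=q/\kappa$. Let $M\succ0$ have density proportional to
$$(\det M)^{-(2N-2q+1)/2}\exp\Big(-\frac N2\operatorname{tr}M^{-1}-\frac\phi2\operatorname{tr}M\Big).\tag{S4}$$
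Then $\Omega$ has the form in Lemma S5, with $\psi(x)=Nx+(2q+1)\log x+\phi/x$ and an absolute $C'$.

**Spectrum.** Apply (S1) and (S2) to $\Omega$ with the field $I-z(\Omega+z)^{-1}$:
$$\mathbb E\Big[N^2-Nz\gamma+(2q+1)\gamma-\frac\phi z(\operatorname{tr}M-\gamma)\Big]=z\,\mathbb E[\gamma^2+\gamma_2].$$
Multiplying by $z$ and dropping two terms of favorable sign gives
$$\phi\,\mathbb E\operatorname{tr}M+\mathbb Eh(z)^2\le zN^2+(2q+1+\phi/z)\,\mathbb Eh(z).\tag{S5}$$
Let $\beta=N/\sqrt\kappa$. By (1) and $\alpha>2$, we have $1\le\beta\le q$. Take $z=q/(N\sqrt\kappa)$, so that $zN^2=q\beta$ and $\phi/z=\beta$. Completing the square in (S5) yields
$$\phi\,\mathbb E\operatorname{tr}M\le q\beta+(q+\beta)^2\le q^2+4q\beta.\tag{S6}$$

In particular, $\mathbb Eh(z)\le5q\kappa z$. For $z\ge1/\kappa$, (S5) also gives $\mathbb Eh(z)\le N\sqrt z+4q$. Now $\operatorname{tr}M^{1/\alpha}$ is a constant multiple of $\int_0^\infty h(z)z^{-1-1/\alpha}dz$. Split the integral at $1/\kappa$ and $1$, and use these two bounds and $h\le N$. Since $\alpha>2$, we obtain $\mathbb E\operatorname{tr}M^{1/\alpha}\lesssim N$. As $j\lambda_j^{1/\alpha}\le\operatorname{tr}M^{1/\alpha}$, Markov's inequality gives $M\in\mathcal K_\alpha(CN)$ with probability at least $0.98$.

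**Ritz Values.** Condition on the first $i-1$ answers, and let $V'=[v_1,\dots,v_{i-1}]$. The vector
$$\tilde v_i=v_i-V'(V'^\top MV')^{-1}(MV')^\top v_i$$
is then known. The fiber is parametrized by the Schur complement
$$S=M-MV'(V'^\top MV')^{-1}V'^\top M,$$
viewed as a symmetric matrix on the orthogonal complement of $V'$. We have $M\tilde v_i=Sv_i$. Put $d_i=\tilde v_i^\top M\tilde v_i=v_i^\top Sv_i$.

Consider the field $Z=Sv_iv_i^\top S/d_i$ on this fiber. In an orthonormal basis starting with $v_i$, the first column of $Z$ equals that of $S$. Its other entries depend only on that column. Hence $\operatorname{div}Z=N-i+1$.

For (S4), $\nabla\Psi=(2N-2q+1)M^{-1}-NM^{-2}+\phi$. Lemma S2 and (S1) therefore give
$$\phi\,\mathbb E\frac{\|M\tilde v_i\|^2}{d_i}-N\,\mathbb E\frac{\|\tilde v_i\|^2}{d_i}=2q-2i+1 .$$
The $\tilde v_i$ form an $M$-orthogonal basis of the query span, so $\sum_i\tilde v_i\tilde v_i^\top/d_i=VA^{-1}V^\top$. Moreover, $MVA^{-1}V^\top M\preceq M$. Summing over $i\le q$ and using (S6),
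$$N\,\mathbb E\operatorname{tr}A^{-1}\le\phi\,\mathbb E\operatorname{tr}M-q^2\le4q\beta=\frac{4qN}{\sqrt\kappa}.\qquad∎$$

### S3.2 Slow Decay: $1<\alpha\le2$

Put $w=q\sqrt\kappa/N=u^{\alpha/2-1}$. Then $w\le1$ and $Nw^2\ge q$. Let $\Omega\succ0$ have density proportional to
$$(\det\Omega)^{q/2}\exp\Big(-\frac N4\|\Omega-\mu\|_F^2\Big),\tag{S7}$$
and set $M=\Omega^{-1}$. We choose $\mu$ below. The Hessian of the negative log-density is the form $\frac N2\|Z\|_F^2+\frac q2\|\Omega^{-1/2}Z\Omega^{-1/2}\|_F^2$. By (S3),
$$\operatorname{Var}\varphi\le\min\Big\{\frac2N\mathbb E\|\nabla\varphi\|_F^2,\ \frac2q\mathbb E\|\Omega^{1/2}\nabla\varphi\,\Omega^{1/2}\|_F^2\Big\}.\tag{S8}$$

The next lemma applies both before and after the queries. For $r\ge4$, write $b_r(z)=\frac12\big(N(\mu+z)-r/z\big)$.

**Lemma S6 (Loop Inequality).** *Let $\Xi\succeq0$ have order $k$. Let $X\succ\Xi$ have density proportional to $\det(X-\Xi)^{r/2}e^{-N\|X-\mu\|_F^2/4}$. With $\gamma,\gamma_2$ as in (S2),*
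$$N\,\mathbb E\operatorname{tr}(X-\mu)=r\,\mathbb E\operatorname{tr}(X-\Xi)^{-1}\ge z\Big(Nk-b_r(z)^2+\mathbb E\big[(\gamma-b_r(z))^2+\gamma_2\big]\Big).$$
*Equality holds if $\Xi=0$.*

*Proof.* Let $Y=X-\Xi$ and $R=(X+z)^{-1}$. Here $\nabla\Psi=N(X-\mu)-rY^{-1}$. The field $I$ in (S1) gives the first equality. The field $R$ gives
$$r\,\mathbb E\operatorname{tr}(Y^{-1}R)=Nk+\mathbb E\big[\gamma^2+\gamma_2-N(\mu+z)\gamma\big].$$
Since $R\preceq(Y+z)^{-1}$,
$$z\operatorname{tr}(Y^{-1}R)+\gamma=\operatorname{tr}\big((I+zY^{-1})R\big)\le\operatorname{tr}Y^{-1},$$
with equality if $\Xi=0$. Combine the two displays and complete the square. ∎

**Choice of $\mu$.** From now on $\gamma(z)$ and $\gamma_2(z)$ refer to $\Omega$. The difference $\mathbb E\gamma(w)-b_q(w)$ is continuous in $\mu$. It is positive at $\mu=-w$. It is negative for large $\mu$, because $\gamma(w)\le N/w$. Choose $\mu$ so that
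$$b:=b_q(w)=\mathbb E\gamma(w)>0 .$$
Let $\Theta=N\,\mathbb E\operatorname{tr}(\Omega-\mu)=q\,\mathbb E\operatorname{tr}M$. We have $\mathbb E\gamma_2(w)\le b/w$. By (S8), $\operatorname{Var}\gamma(w)\le2b/(Nw^3)\le b/w$. The equality case of Lemma S6 thus gives
$$0<\Theta\le w(N^2-b^2)+2b.$$
As $2/w\le N$, this forces $b\le2N$. It follows that $\mu=2b/N-w+q/(Nw)$ lies in $[-1,4]$, and that
$$\Theta\le w(N^2-b^2)+4N.\tag{S9}$$
The bound on $\mu$ also shows that Lemma S5 applies, with $\psi(x)=\frac N2(x-\mu)^2-q\log x$ and an absolute $C'$.

**Spectrum.** We have $0\le b_q(2w)-b\le Nw$, so $b_q(2w)^2\le b^2+5N^2w$. Lemma S6 at $z=2w$ and (S9) give
$$\Theta\ge2w(N^2-b^2)-10N^2w^2\ge2\Theta-8N-10N^2w^2 .$$
Hence $\Theta\le18N^2w^2=18q^2\kappa$, that is,
$$\mathbb E\operatorname{tr}M\le18q\kappa.\tag{S10}$$

For $z\le1$ we have $2b_q(z)\le5N$, so Lemma S6 implies $\mathbb E\gamma(z)^2\le\Theta/z+5N\,\mathbb E\gamma(z)$. For $1/\kappa\le z\le1$ it follows that
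$$\mathbb Eh(z)\le5Nz+5q\sqrt{\kappa z}\le10Nz^{1/\alpha},$$
where we used $1<\alpha\le2$. The second bound in (S8) gives $\operatorname{Var}h(z)\le2\,\mathbb Eh(z)/q$. Thus
$$\mathbb P\big(h(z)>20Nz^{1/\alpha}\big)\le\frac1{5qNz^{1/\alpha}} .$$
Over the powers of two in $[1/\kappa,1]$, these probabilities sum to $O(q^{-2})$, which is below $0.01$ for large $u_0$. Also, $\operatorname{tr}M\le1800q\kappa$ with probability at least $0.99$.

On the intersection of these events, $h(z)\lesssim Nz^{1/\alpha}$ for all $z>0$. Indeed, use monotonicity on $[1/\kappa,1]$, the bound $z\operatorname{tr}M$ below this interval, and the bound $N$ above it. Since $h(1/\lambda_j)\ge j/2$, we conclude that $M\in\mathcal K_\alpha(CN)$.

**Harmonic Ritz Values.** Condition on all $q$ answers. Let $V_\perp$ and $U_\perp$ complete $V$ and $U$ to orthonormal bases. Let $S$ be the Schur complement of $A$ in $M$, which has order $N-q$. Block inversion gives
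$$\Omega=VA^{-1}V^\top+ES^{-1}E^\top,\qquad E=V_\perp-VA^{-1}(MV)^\top V_\perp .$$
The columns of $E$ are known and span the range of $U_\perp$. So $\Omega U$ is known. The remaining block $X=U_\perp^\top\Omega U_\perp$ is the sum of a known $\Xi\succeq0$ and a known invertible congruence of $S^{-1}$.

The density of $M$ is proportional to $(\det M)^{-q/2-N-1}e^{-N\|\Omega-\mu\|_F^2/4}$, and $\det M=\det A\det S$. Changing variables on the fiber from $S$ to $S^{-1}$ leaves $\det S^{-1}$ with the exponent
$$q/2+N+1-(N-q+1)=3q/2.$$
By Lemma S2, the conditional law of $X$ is therefore that of Lemma S6 with $k=N-q$ and $r=3q$. Since $b_{3q}(w)=b-q/w$, whatever the answers are,
$$N\,\mathbb E[\operatorname{tr}(X-\mu)\mid T]\ge w\big(N(N-q)-(b-q/w)^2\big).$$
Average this, subtract it from (S9), and use $\operatorname{tr}\Omega=\operatorname{tr}X+\operatorname{tr}U^\top\Omega U$:
$$N\,\mathbb E\operatorname{tr}U^\top\Omega U\le4N+Nq(\mu+w)-2bq+\frac{q^2}w=4N+\frac{2q^2}w .$$
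Thus $\mathbb E\operatorname{tr}U^\top\Omega U\le4+2q/\sqrt\kappa\le6q/\sqrt\kappa$ by (1). ∎

## S4 Lower Bound: Proof of Theorem 2

For each range of $\alpha$ we construct random matrices $K_\theta$, $0\le\theta\le1$, with four properties.

1. $K_\theta\in\mathcal K_\alpha(CN)$ with probability at least $0.95$.
2. $|\mathbb EF(K_\delta)-\mathbb EF(K_0)|\ge cN\delta$.
3. The answers on $K_0$ and $K_\delta$ are within total variation distance $C\delta\,(Nq/\sqrt\kappa)^{1/2}$.
4. $\operatorname{Var}F(K_\theta)\lesssim\sqrt{u\kappa}$.

Take $\delta$ to be a small constant times $(Nq/\sqrt\kappa)^{-1/2}$. The distance in (3) is then at most $0.1$, and the means differ by at least
$$\Delta=c\,(u\sqrt\kappa)^{1/2}=c\,u^{(\alpha+2)/4}.$$
By (4), the variances are $O(\Delta^2/\sqrt u)$. For large $u_0$, Lemma S1 proves the theorem.

### S4.1 Fast Decay: Changing the Noise Level

Let $\alpha>2$. Take $M$ from (S4) and set $K_\theta=M+\theta$.

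**Properties 1 and 2.** Theorem 3 gives (1), since $\theta\le(N/j)^\alpha$ for $j\le N$. On that event, half of the eigenvalues are at most $C$. As $f'>0$, we get $\frac d{d\theta}\mathbb EF(K_\theta)=\mathbb E\operatorname{tr}f'(K_\theta)\ge cN$.

**Property 3.** For fixed $\theta$, an algorithm querying $K_\theta$ is an algorithm querying $M$, so Theorem 3 applies. The density (S4), extended by zero, satisfies the smoothness assumption of Lemma S3. Define
$$\Pi=MVA^{-1}V^\top,\qquad Z=\Pi+\Pi^\top-\Pi\Pi^\top .$$
These matrices depend only on the transcript and $\theta$. Since $\Pi^\top V=V$, we have $ZV=V$. So $Z-I$ is parallel to the fiber.

Direct calculation gives
$$\|\Omega^{1/2}\Pi\,\Omega^{1/2}\|_F^2=\operatorname{tr}(A^{-1}V^\top\Omega V),\qquad\|\Omega^{1/2}\Pi\Pi^\top\Omega^{1/2}\|_F^2=\operatorname{tr}A^{-2}.$$
Both are at most $\|\Omega\|\operatorname{tr}A^{-1}$, because $\|A^{-1}\|\le\|\Omega\|$. In the negative logarithm $\Phi$ of (S4), the determinant term is concave and the term in $\operatorname{tr}M$ is linear. Hence
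$$\nabla^2\Phi[Z,Z]\le N\operatorname{tr}(\Omega Z\Omega Z\Omega)\le9N\|\Omega\|^2\operatorname{tr}A^{-1}.$$
Split according to whether $\|\Omega\|\le C$. By Theorem 3 and Lemma S5, the expectation is $\lesssim N(q/\sqrt\kappa+qe^{-N})\lesssim Nq/\sqrt\kappa$. Lemma S3 gives (3).

**Property 4.** The ordered log-eigenvalues $x_j$ of $M$ have negative log-density
$$-\sum_{i<j}\log(e^{x_i}-e^{x_j})+\frac12\sum_j\big(Ne^{-x_j}+\phi e^{x_j}\big)+\text{affine terms}.$$
The first term is convex on $x_1>\dots>x_N$. The second has Hessian at least $\sqrt{N\phi}\,I$. Each partial derivative of $\sum_jf(e^{x_j}+\theta)$ lies in $[0,1]$. By (S3), the variance is at most $N/\sqrt{N\phi}=\sqrt{u\kappa}$. ∎

### S4.2 Slow Decay: Changing a Gaussian Component

Let $\alpha\le2$ and $n=\lfloor N/4\rfloor$. Take $M$ from (S7) and $\Gamma,G$ as in Section S2, all independent. Set
$$K_\theta=\Gamma^\top M\Gamma+G_\theta+2,\qquad G_\theta=\sqrt{1+\theta}\,G .$$

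**Property 1.** Except with probability $4e^{-cN}$, the singular values of $\Gamma$ lie in $[1/4,2]$ and $\|G_\theta\|\le2$. Then $K_\theta\succeq0$ and $\lambda_j(K_\theta)\le4\lambda_j(M)+4$. Apply Theorem 3.

**Property 2.** Applying (S1) to $G$ with the Lipschitz field $f'(K_\theta)$ gives
$$\frac d{d\theta}\mathbb EF(K_\theta)=\frac1N\,\mathbb E\sum_{i\le j}f'[\lambda_i(K_\theta),\lambda_j(K_\theta)].$$
Every divided difference is nonpositive, by concavity. On the event in (1), at least $n/2$ eigenvalues lie in $[0,C]$, where $f''\le-c$. So the derivative is at most $-cN$.

**Property 3.** We bound the distance between richer records. These contain $M$ and, at each step, first $\Gamma v_i$ and then $K_\theta v_i$. The algorithm still chooses its queries from its own answers only.

Given $M$, such a record is an adaptive measurement of the Gaussian vector $(\Gamma,G_\theta)$. Indeed, once $\Gamma v_i$ is recorded, $M\Gamma v_i$ is known and $K_\theta v_i-2v_i$ is a linear function of $(\Gamma,G_\theta)$. Put $W=M\Gamma V$. The complete measurement map is linearly equivalent to
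$$(\Gamma,G_\theta)\longmapsto\big(\Gamma V,\ \ V^\top G_\theta V,\ \ V_\perp^\top(\Gamma^\top W+G_\theta V)\big).$$

The matrix $H$ in Lemma S4 is computed with $V$ and $W$ held fixed, and its trace is unchanged by linear equivalence. For fixed $V$ and $W$ the three blocks are independent. The first does not depend on $\theta$. The second has $q(q+1)/2$ coordinates, with variances proportional to $1+\theta$. The third has $n-q$ independent rows of covariance $(W^\top W+1+\theta)/N$. Therefore
$$\operatorname{tr}H=\frac{q(q+1)}2+(n-q)\operatorname{tr}(W^\top W+1)^{-1}.$$

To bound the expectation, condition instead on $(\Gamma,G)$. Each product with $K_0$ can then be computed from one product with $M$, at $\Gamma v_i$. So Theorem 3 applies with $U=W(W^\top W)^{-1/2}$. Since $\Omega U=\Gamma V(W^\top W)^{-1/2}$,
$$\sigma_{\min}(\Gamma)^2\operatorname{tr}(W^\top W)^{-1}\le\|\Omega U\|_F^2\le\|\Omega\|\operatorname{tr}U^\top\Omega U .$$
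The event that $\sigma_{\min}(\Gamma)<1/4$ or $\|\Omega\|>C$ has probability $O(e^{-cN})$. On it we use $\operatorname{tr}(W^\top W+1)^{-1}\le q$. Thus
$$\mathbb E\operatorname{tr}H\lesssim q^2+Nq/\sqrt\kappa\lesssim Nq/\sqrt\kappa,$$
because $\sqrt\kappa\le u$. Lemma S4, averaged over $M$, and Pinsker's inequality give (3).

**Property 4.** Let $\Upsilon=M^{1/2}\Gamma f'(K_\theta)^{1/2}$. From $\Gamma^\top M\Gamma\preceq K_\theta+2\|G\|$ and $xf'(x)\le1$, we get $\|\Upsilon\|^2\le1+2\|G\|$. The gradients of $F(K_\theta)$ satisfy
$$\Omega^{1/2}(\nabla_\Omega F)\Omega^{1/2}=-\Upsilon\Upsilon^\top,\qquad\nabla_\Gamma F=2M^{1/2}\Upsilon f'(K_\theta)^{1/2},\qquad\|\nabla_GF\|_F^2\le2n .$$
Apply (S3) to the product law of $(\Omega,\Gamma,G)$, using the second bound of (S8) for $\Omega$. With (S10) and the independence of $M$ and $G$,
$$\operatorname{Var}F(K_\theta)\lesssim\frac Nq+\frac{\mathbb E\operatorname{tr}M}N+1\lesssim u+\frac\kappa u\lesssim\sqrt{u\kappa},$$
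since $u\le\kappa\le u^2$. ∎

## S5 Upper Bound: Proof of Theorem 4

If $n\le\ell$, then $K_\ell=K$ and the estimate is exact. Otherwise $0\preceq K_\ell\preceq K$, and Proposition 2.2 of Frangella et al. (2023) gives, for $\ell=2k\ge4$,
$$\mathbb E\|K-K_\ell\|\le\Big(1+\frac{2k}{k-1}\Big)\lambda_{k+1}(K)+\frac{2e^2\ell}{k^2-1}\sum_{j>k}\lambda_j(K)\lesssim(D/\ell)^\alpha .$$
So $\|K-K_\ell\|\le\eta:=C(D/\ell)^\alpha$ with probability at least $0.9$. Condition on a preconditioner with this property.

Since $P\succeq I$, we have $0\le\lambda_j(B)\le\min\{\eta,(D/j)^\alpha\}$. Using $f(x)\le\log(1+x)\le x$ for $x\ge0$,
$$\operatorname{tr}f(B)\lesssim D,\qquad\|f(B)\|_F^2\lesssim\min\{D,\ \ell(D/\ell)^{2\alpha}\}.$$
For both choices of $f$, the identity $I+K=P^{1/2}(I+B)P^{1/2}$ gives
$$F(K)=F(K_\ell)+\operatorname{tr}\big(Jf(B)J\big),\qquad\|J\|\le1 .$$

**Polynomials.** Write $f(x)=\int\frac x{1+\tau x}\,\varrho(d\tau)$, where $\varrho$ is Lebesgue measure on $[0,1]$ or the point mass at $1$. Let $m=\lceil\sqrt{1+\eta}\,\rceil$. Let $r_k$ be the Chebyshev polynomial of degree $km$ for the interval $[1,1+\eta]$, normalized by $r_k(0)=1$. On that interval $|r_k|\le2e^{-2k}$. Define
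$$p_k(x)=\int\frac{x\,\big(1-r_k(1+\tau x)\big)}{1+\tau x}\,\varrho(d\tau).$$
This is a polynomial of degree at most $km$. We have $p_0=0$, and $|p_k-f|\le2e^{-2k}f$ on $[0,\eta]$.

**Error.** The bias of $\hat F$ is at most $2e^{-2k_*}\operatorname{tr}f(B)$. A Gaussian quadratic form $\xi^\top Y\xi$ with symmetric $Y$ has variance $2\|Y\|_F^2$. By Minkowski's inequality, the standard deviation of $\hat F$ is at most
$$C\sum_{k\ge1}e^{-2k}\,2^{k/2}\,\frac{\|f(B)\|_F}{\sqrt s}\lesssim\frac{\|f(B)\|_F}{\sqrt s}.$$
Chebyshev's inequality gives the stated error with conditional probability at least $0.9$.

**Cost.** A product with $B$ costs one product with $K$. All levels that use $\xi_i$ share one Krylov sequence, of length $m\cdot\#\{k\le k_*:s_k\ge i\}$. The total is $\ell+m\sum_ks_k\le\ell+m(s+k_*)$. ∎

## S6 Proofs of Theorem 1 and Corollary 1

**Upper Bounds.** In Theorem 4, take $\ell$ and $s$ to be large constant multiples of the entries of Table 1, and $k_*=\lceil\log(CD/t)\rceil$. The error is then at most $t$. In both rows $k_*\lesssim s$ and $ms\asymp\ell$, so the cost is $O(\ell)$.

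**Lower Bound for $t\ge1$.** Let $N=\lfloor D/C\rfloor$ with $C$ from Theorem 2. Let $q=\lfloor c'Nt^{-4/(\alpha+2)}\rfloor$. For a small constant $c'$ we have $u\ge u_0$ and $cu^{(\alpha+2)/4}\ge t$. The condition $q\ge\sqrt\kappa$ is equivalent to $N\ge u^{(\alpha+2)/2}$. It holds for large $D$, since $u^{(\alpha+2)/2}\asymp t^2\le D/\log D$. Theorem 2 gives $Q(D,t)>q$.

**Lower Bound for $t\le1$.** Let $N=\lfloor Dt^{-1/\alpha}\rfloor$. Take $G$ of order $N$ as in Section S2, and set
$$K_\theta=\tfrac t8\,(G+3+\theta),\qquad0\le\theta\le1 .$$
For large $D$, we have $\|G\|\le3$ with probability at least $0.95$. The spectrum of $K_\theta$ then lies in $[0,t]$, so $K_\theta\in\mathcal K_\alpha(D)$. It follows that $\frac d{d\theta}\mathbb EF(K_\theta)\ge ctN$. By (S3), $\operatorname{Var}F(K_\theta)\le t^2$.

Lemma S3 applies to $G+\theta$ with $Z=VV^\top$ and $\mathcal I=Nq/2$. With $\delta=0.1/\sqrt{Nq}$, the total variation distance is below $0.1$ and the means differ by at least $ct\sqrt{N/q}$. For $q=\lfloor c'N\rfloor$ with $c'$ small, this gap exceeds $20t$. Lemma S1 gives $Q(D,t)>q$. ∎

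**Corollary 1.** The lower bounds follow by taking $y=0$. For the upper bounds, let $x=(I+K)^{-1}y$. The terms that involve the labels are $y^\top x$, $x^\top Kx$ and $x^\top x$.

On the event in Section S5, $km$ conjugate gradient steps with preconditioner $P$ approximate $x$ within $2e^{-2k}\|y\|$ in the $(I+K)$-norm. Each of the three terms then has error $O(e^{-2k}\|y\|^2)$. It suffices to take $k\lesssim\log(D/t)\lesssim s$, which adds $O(ms)$ products. ∎
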